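# Gradient Diversity Around the Optimum Governs Communication on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify a quantity that governs the communication needed to minimize an average of smooth convex functions: the gradient diversity $B$, measured after subtracting each node's gradient at the optimum. It requires no similarity assumption and never exceeds $\sqrt\kappa$, where $\kappa$ is the condition number. We give a local method that uses $\tilde O(B)$ rounds and matches the rate of fully synchronized SGD up to logarithms. With exact gradients it needs no knowledge of $B$ and uses $\tilde O(\sqrt\kappa)$ gradients per node. Span methods need $\Omega(B)$ rounds in the worst case. The quantity $B$ can stay bounded as $\kappa\to\infty$ even when the nodes have very different Hessians and minimizers. For kernel logistic regression with smooth covariate shift and arbitrary labels, the number of rounds is polylogarithmic.

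## 1 Introduction

When $M$ nodes train one model on their own data, they solve

$$\min_x\Big\{f(x)=\frac1M\sum_{m=1}^M f_m(x)\Big\},\tag{1}$$

and communication is often the scarce resource. Local methods save it by taking $H$ steps on every node between synchronizations.

Khaled, Mishchenko and Richtárik (2020) asked how rarely the nodes can synchronize. They analyzed Local SGD without assuming that the $f_m$ resemble each other, using only the second moment $\sigma_{\rm dif}^2$ of the stochastic gradients at a minimizer $x_*$. For convex problems and $T$ steps per node, they showed that $C(T)=O(M^{3/4}T^{3/4})$ rounds preserve a linear speedup in $M$.

Later work followed two main lines. Without similarity, $\tilde O(\sqrt\kappa)$ rounds suffice for $L$-smooth, $\mu$-strongly convex problems, where $\kappa=L/\mu$. Accelerated gradient descent already achieves this with no local steps. If the Hessians differ by at most $\delta$, then $\tilde O(1+\sqrt{\delta/\mu})$ rounds suffice. This returns to $\sqrt\kappa$ once $\delta$ is a constant fraction of $L$.

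We show that local computation can save far more, even on very dissimilar data. Define

$$\Delta(x)=\Big(\frac1M\sum_{m=1}^M\|\nabla f_m(x)-\nabla f_m(x_*)\|^2\Big)^{1/2}.\tag{2}$$

The vectors in this sum have mean $\nabla f(x)$, so $\Delta(x)/\|\nabla f(x)\|$ measures how much they cancel. We call the largest value of this ratio the *centered gradient diversity*. Up to logarithmic factors, it bounds the number of rounds used by repeated epochs of Algorithm 1.

> **Algorithm 1: one epoch of multiscale local SGD**
>
> **Input:** anchor $w$, batch size $b$, and $B\in[1,\sqrt\kappa]$.
>
> **Constants:**
> $$J=\lceil\log_2\kappa\rceil+4,\qquad k=54BJ,\qquad N=\lceil2k\log(5\kappa k^2)\rceil,$$
> $$H=\Big\lceil\frac{32\kappa k\log(5k)}{B^2}\Big\rceil,\qquad Q=1+\frac{B^2}{16\kappa k},\qquad \pi_t=\frac{(Q-1)Q^{t-1}}{Q^H-1}.$$
>
> 1. Every node computes $b$ stochastic gradients at $w$. The server broadcasts their overall mean $\hat g$. Set $c=w$.
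> 2. For stages $j=1,\dots,J$:
>    - Set $\lambda=2^{j-4}\mu$, $\Lambda=(k^2-1)\lambda$, $\gamma=B^2/(16\kappa k^3\lambda)$ and $x=y^1=\dots=y^M=c$.
>    - Repeat the following round $N$ times.
>      - The server sends $v=(k\bar y+x)/(k+1)$, where $\bar y=\frac1M\sum_m y^m$.
>      - Node $m$ starts from $y_0^m=y^m$ and takes $H$ steps, each with a fresh $z\sim\mathcal D_m$:
>      $$y^m_{t+1}=\frac{y_t^m-\gamma\big[\nabla f_m(y_t^m,z)-\nabla f_m(w,z)+\hat g\big]+\gamma\lambda c+\gamma\Lambda v}{Q}.$$
>      - Set $x\leftarrow\frac kM\sum_m y_H^m-(k-1)\bar y$, and then $y^m\leftarrow\sum_{t=1}^H\pi_ty_t^m$.
>    - Set $c\leftarrow(c+x)/2$.
> 3. Return $w^+=x$.

Each node exchanges $O(1)$ vectors per round, and the server needs only their averages.

## 2 Related Work

### 2.1 Local Methods with Identical Data

Khaled et al. (2020) obtain a linear speedup with $\tilde O(\kappa M)$ rounds in the strongly convex case. Suppose the oracle is only known to have bounded variance. Then Woodworth et al. (2021) show that, on general convex problems, no method beats both accelerated minibatch and single-machine SGD by more than logarithmic factors.

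Smooth sample losses change the picture, because one sample can be evaluated at two points. Variance reduction (Johnson and Zhang, 2013) then reduces communication sharply; see Frostig et al. (2015a), Lee et al. (2017) and Dahan et al. (2026). We use this oracle.

### 2.2 Local Methods with Heterogeneous Data

**Table 1.** Communication rounds on heterogeneous data, up to logarithms. The column $C(T)$ gives the rounds sufficient for a linear speedup, with $L$, the noise level and the initial distance held fixed.

| Method | Similarity needed | Strongly convex, exact gradients | $C(T)$, convex |
|---|---|---|---|
| Local SGD (Khaled et al., 2020) | none | – | $(MT)^{3/4}$ |
| SCAFFOLD (Karimireddy et al., 2020) | none | $\kappa$ | $(MT)^{1/2}$ |
| Accelerated minibatch (Woodworth et al., 2020) | none | $\sqrt\kappa$ | $(MT)^{1/4}$ |
| ProxSkip (Mishchenko et al., 2022) | none | $\sqrt\kappa$ | – |
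| Tian et al. (2022), Jiang et al. (2024) | Hessians within $\delta$ | $1+\sqrt{\delta/\mu}$ | – |
| **This work** | **none** | $B_0\le\sqrt\kappa$ | $\min\{B_0,(MT)^{1/4}\}$ |

The $\sqrt\kappa$ and $\sqrt{\delta/\mu}$ bounds are optimal in their own parameters (Arjevani and Shamir, 2015). Small gradients at the optimum do not improve the worst case (Patel et al., 2024). Recent gains for Local SGD use Hessian similarity (Patel et al., 2026). Multiplicative similarity of Hessians (Hendrikx et al., 2020) is a different condition, incomparable with ours.

Uncentered gradient diversity appears in Yin et al. (2018), Haddadpour and Mahdavi (2019) and Li et al. (2020). A global bound on it forces $\nabla f_m(x_*)=0$ for all $m$, and centering removes this restriction.

Two quadratic results are close in spirit to ours. Alternating-direction methods with geometrically varying parameters depend logarithmically on $\kappa$ for two commuting matrices (Peaceman and Rachford, 1955). Anyszka et al. (2024, Example 4.4) remove the polynomial dependence on $\kappa$ for diagonal quadratics with a common minimizer.

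Our method uses three known devices:

- The gradient correction comes from DANE (Shamir et al., 2014) and SVRG.
- Each stage accelerates a consensus penalty (Hanzely et al., 2020), with inner steps in the style of gradient sliding (Lan, 2016).
- Doubling $\lambda$ is recursive regularization (Allen-Zhu, 2018; Foster et al., 2019).

To our knowledge, the bound in terms of centered diversity and the contraction behind it (Lemma 2) are new.

## 3 Settings and Contributions

We work in a real separable Hilbert space, such as $\mathbb R^d$. No bound depends on the dimension.

**Assumption 1.** Each $f_m$ is convex and $L$-smooth. The average $f$ is $\mu$-strongly convex for some $\mu\ge0$ and has a minimizer $x_*$.

**Assumption 2.** We have $f_m(x)=\mathbb E_{z\sim\mathcal D_m}f_m(x,z)$, where $f_m(\cdot,z)$ is almost surely convex and $L$-smooth. A node may evaluate a sample's gradient at two points. Moreover,

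$$\sigma_*^2=\frac1M\sum_m\mathbb E\|\nabla f_m(x_*,z)-\nabla f_m(x_*)\|^2<\infty .$$

Note that $\sigma_*\le\sigma_{\rm dif}$.

**Definition 1.** For $\tau\ge0$, the centered diversity $B_\tau$ is the least $B\in[1,\infty]$ such that

$$\Delta(x)\le B\,(\|\nabla f(x)\|+\tau)\quad\text{for all }x.\tag{3}$$

For $\varepsilon>0$ and $D\ge\|x_0-x_*\|$, let $B^{\rm cvx}_\varepsilon$ be the least $B\geq1$ such that

$$\Delta(x)\le B\Big(\|\nabla f(x)\|+\frac{\varepsilon}{D^2}\|x-x_*\|+\frac\varepsilon D\Big)\quad\text{for all }x.$$

These definitions place no restriction on the data.

**Proposition 1.** Under Assumption 1, $B_\varepsilon^{\rm cvx}\le\min\{B_0,\,1+\sqrt{LD^2/\varepsilon}\}$. If $\mu>0$, then $B_\tau\le B_0\le\sqrt\kappa$.

**Our contributions** are the following.

1. On arbitrarily heterogeneous data, $\tilde O(B_\tau)$ rounds suffice to match fully synchronized SGD up to logarithms. The same holds for convex problems with $B_\varepsilon^{\rm cvx}$.
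2. With exact gradients, the method adapts to $B_\tau$ and uses $\tilde O(\sqrt\kappa)$ local computation. A corollary extends the optimal rate under Hessian similarity.
3. The dependence on diversity is minimax optimal among span methods, up to logarithms.
4. The diversity is bounded independently of $\kappa$ in several strongly heterogeneous models, including kernel logistic regression.

## 4 Convergence Theory

Condition on the anchor $w$ and on $\hat g$. During the epoch, node $m$ samples gradients of a tilted function $\psi_m$, where

$$\psi_m(y)=f_m(y)+\langle\hat g-\nabla f_m(w),y\rangle,\qquad \psi=\frac1M\sum_m\psi_m=f+\langle\xi,\cdot\rangle,$$

and $\xi=\hat g-\nabla f(w)$. Put

$$\Gamma=\|\nabla f(w)\|+\|\xi\|+\tau .$$

A stage approximates the point

$$p=\arg\min_y\Big\{\psi(y)+\frac\lambda2\|y-c\|^2\Big\}.$$

All proofs are in the supplementary material.

### 4.1 Stochastic Gradients

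**Lemma 1.** Let Assumptions 1 and 2 hold with $\mu>0$, and let $B_\tau\le B\le\sqrt\kappa$. Conditionally on the start of a stage, its final point $x$ satisfies

$$\lambda^2\,\mathbb E\|x-p\|^2\le\frac{9B^2}{k^2}\big(\|\nabla\psi(p)\|+2\Gamma\big)^2.$$

Lemma 1 controls a distance, and the corresponding gradient error could be $L/\lambda$ times larger. Sweeping $\lambda$ from $\mu/8$ up to $L$ avoids this loss, because the errors $\lambda\|x-p\|$ of successive stages only add up.

**Lemma 2.** Under the same conditions, $\mathbb E\big[\|\nabla\psi(w^+)\|^2\mid w,\hat g\big]\le\Gamma^2/16$.

By (3), an anchor with a smaller gradient gives more accurate local corrections. Each epoch therefore reduces the heterogeneity that the next one sees.

**Theorem 1.** Let Assumptions 1 and 2 hold with $\mu>0$. Let $G\ge\|\nabla f(x_0)\|$, $0<\tau\le G$ and $B_\tau\le B\le\sqrt\kappa$. Starting from $w_0=x_0$, run $S=\lceil\log_2(4G/\tau)\rceil$ epochs of Algorithm 1 with batch sizes

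$$b_s=\Big\lceil\frac{25\kappa+300\cdot2^{s-S}\sigma_*^2/\tau^2}{M}\Big\rceil,\qquad s=1,\dots,S.$$

Then $\mathbb E\|\nabla f(w_S)\|^2\le\tau^2$. The number $C$ of rounds and the number $T$ of stochastic gradients per node satisfy

$$C=O\big(B\,S\log^3(2\kappa)\big),\qquad T=O\Big(\frac{\sigma_*^2}{M\tau^2}+\kappa\,S\log^5(2\kappa)\Big).$$

**Linear speedup.** Taking $\tau^2=2\mu\varepsilon$ gives $\mathbb Ef(w_S)-f(x_*)\le\varepsilon$ with

$$T=O\Big(\frac{\sigma_*^2}{\mu M\varepsilon}\Big)+\tilde O(\kappa).$$

Up to logarithms, this is the complexity of SGD that communicates after every step. The sizes of the vectors $\nabla f_m(x_*)$ do not appear.

**Synchronization interval.** The method takes $H=\tilde\Theta(\kappa/B)$ local steps per round. For $B=\sqrt\kappa$, this is the interval used by ProxSkip. For $B=O(1)$, it is of order $\kappa$, and the number of rounds is polylogarithmic.

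**Corollary 1.** Let Assumptions 1 and 2 hold with $\mu=0$, and let $0<\varepsilon\le LD^2$. Add $\frac{\varepsilon}{2D^2}\|x-x_0\|^2$ to every loss and apply Theorem 1. The output has expected suboptimality at most $\varepsilon$, with

$$C=O\Big(B^{\rm cvx}_\varepsilon\log^4\frac{2LD^2}{\varepsilon}\Big),\qquad T=O\Big(\frac{\sigma_*^2D^2}{M\varepsilon^2}\Big)+\tilde O\Big(\frac{LD^2}{\varepsilon}\Big).$$

Thus a finite $B_0$ gives polylogarithmically many rounds even without strong convexity.

### 4.2 Exact Gradients

**Theorem 2.** Let Assumption 1 hold with $\mu>0$, and suppose that nodes can evaluate $\nabla f_m$ exactly. A variant of Algorithm 1 that knows only $L$ and $\mu$ has the following guarantee. For every $0<\tau<\|\nabla f(x_0)\|$, it reaches $\|\nabla f(w)\|\le\tau$ within

$$O\Big(B_\tau\log^3(2\kappa)\log\frac{2\|\nabla f(x_0)\|}{\tau}\Big)$$

rounds and $\tilde O(\sqrt\kappa)$ gradient evaluations per node.

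**Cost of the saving.** Up to logarithms, the local work equals that of accelerated gradient descent.

To compare with Hessian similarity, consider the following condition, with $\beta\ge1$ and $\delta\ge0$:

$$\Big(\frac1M\sum_m\|\nabla f_m(x)-\nabla f_m(y)\|^2\Big)^{1/2}\le\beta\|\nabla f(x)-\nabla f(y)\|+\delta\|x-y\|\quad\text{for all }x,y.\tag{4}$$

**Corollary 2.** In the setting of Theorem 2, suppose (4) holds with known $\beta$ and $\delta$. Then $\tilde O(\beta+\sqrt{\beta\delta/\mu})$ rounds suffice to reach any accuracy $\varepsilon$, with logarithmic dependence on $1/\varepsilon$.

Hessian similarity implies (4) with $\beta=1$, so Corollary 2 recovers its optimal rate up to logarithms.

### 4.3 Lower Bound

In a *span method*, every node keeps a set of vectors, initially $\{0\}$. Between rounds it may repeatedly add linear combinations of its vectors and gradients of its own function at them. A round merges all the sets.

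**Theorem 3.** Let $M$ be even and $1<B\le\sqrt\kappa$. There is a noiseless problem satisfying Assumption 1 with $B_0\le B$ such that every vector $x$ available to a span method after $C$ rounds satisfies

$$\|x-x_*\|\ge\Big(\frac{B-1}{B+1}\Big)^{C+1}\|x_*\|.$$

This problem satisfies (4) whenever $B^2\le\max\{\beta^2,4\beta\delta/\mu\}$.

Reducing the distance to $x_*$ by a factor $\epsilon$ therefore takes at least $\frac{B-1}{2}\log\frac1\epsilon-1$ rounds. The instance is the chain of Arjevani and Shamir (2015), rescaled.

**Scope.** The optimality is over the class of problems with a given diversity. Individual problems may be easier, and $B_0$ can be of order $\sqrt\kappa$. We have not optimized constants or logarithms, and our upper bounds do not apply to unmodified Local SGD.

## 5 Examples

**Proposition 2.** Condition (4) holds with $\delta=0$, and hence $B_0\le\beta$, in each of the following cases.

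1. **Separable losses.** All $f_m$ are separable in one orthonormal basis, which need not be known. Then one can take $\beta^2=M$. This includes quadratics on $\mathbb R^d$ with commuting Hessians.

2. **Private features.** Each $f_m$ depends only on the projection of $x$ onto a subspace $U_m$. For some $\alpha\in(0,1]$ and all $u_m\in U_m$, we have $\|\sum_mu_m\|^2\ge\alpha\sum_m\|u_m\|^2$. Then one can take $\beta^2=M/\alpha$.

3. **Kernel generalized linear models.** The variable $x$ lies in a reproducing kernel Hilbert space with bounded kernel, and
$$f_m(x)=\mathbb E_{(X,Y)\sim\mathcal D_m}\big[\varphi(x(X))-Yx(X)\big],$$
where $\varphi$ is convex and smooth and $\mathbb EY^2<\infty$. Let $P_m$ be the law of $X$ on node $m$, let $P=\frac1M\sum_mP_m$, and let $\rho_m=dP_m/dP$. Suppose that multiplication by $\rho_m$ has operator norm at most $W_m$ on this space. Then one can take $\beta^2=\frac1M\sum_mW_m^2$.

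The same $\beta$ remains valid after adding an arbitrary linear function to each $f_m$ and a common ridge term $\frac\mu2\|x\|^2$.

**Logistic regression under covariate shift.** In case 3, take $\varphi(t)=\log(1+e^t)$ and the Sobolev space $H^s([0,1]^r)$ with integer $s>r/2$. The Leibniz rule gives $W_m\le c_{s,r}\|\rho_m\|_{C^s}$. Smooth density ratios therefore make $\beta$ independent of both the regularization and the target accuracy.

The method does not need to know these ratios. A ratio may vanish on most of the domain, and the conditional law of the label may be different on every node. Theorem 1 gives a linear speedup with polylogarithmically many rounds.

In contrast, the Hessian dissimilarity is a positive constant independent of $\mu$ unless all the $P_m$ coincide. All earlier strongly convex bounds in Table 1 are then polynomial in $1/\mu$. The ratios $\rho_m/M$ play the role of the partition of unity in overlapping Schwarz methods (Toselli and Widlund, 2005).

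# Supplementary Material

## 6 Basic Facts and Notation

Write $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. Adding a linear function to $\phi$ does not change $D_\phi$. If $\phi$ is convex and $L$-smooth, then

$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2LD_\phi(x,y).\tag{5}$$

If $\phi$ is $\mu$-strongly convex, then

$$\mu\|x-y\|\le\|\nabla\phi(x)-\nabla\phi(y)\|,\qquad D_\phi(x,y)\le\frac{\|\nabla\phi(x)-\nabla\phi(y)\|^2}{2\mu}.\tag{6}$$

For convex $\phi$ and $\lambda\ge0$, monotonicity of the gradient gives

$$\|\nabla\phi(x)-\nabla\phi(y)+\lambda(x-y)\|^2\ge\|\nabla\phi(x)-\nabla\phi(y)\|^2+\lambda^2\|x-y\|^2.\tag{7}$$

Add (5) to its version with $x$ and $y$ exchanged, and average over the nodes. This gives

$$\frac1M\sum_m\|\nabla f_m(x)-\nabla f_m(y)\|^2\le L\|\nabla f(x)-\nabla f(y)\|\,\|x-y\|.\tag{8}$$

For a tuple $\mathbf y=(y^1,\dots,y^M)$, let $\bar y$ be its mean, and put

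$$\|\mathbf y\|_M^2=\frac1M\sum_m\|y^m\|^2,\qquad V(\mathbf y)=\|\mathbf y-\bar y\|_M^2.$$

We identify a vector with the corresponding constant tuple. Note that $\|\bar y\|\le\|\mathbf y\|_M$.

**Proof of Proposition 1.** By (8), $\Delta(x)^2\le L\|\nabla f(x)\|\|x-x_*\|$. If $\mu>0$, then (6) bounds this by $\kappa\|\nabla f(x)\|^2$. For any $\nu>0$, it is also at most $\frac{L}{4\nu}(\|\nabla f(x)\|+\nu\|x-x_*\|)^2$, and we take $\nu=\varepsilon/D^2$. The comparisons with $B_0$ follow from the definitions. ∎

## 7 Proofs for Stochastic Gradients

### 7.1 Preliminary Lemmas

Fix a stage and condition on everything before it, so that $c$ and $p$ are deterministic. Set

$$\theta=\frac1k,\qquad \ell=\lambda+\Lambda=k^2\lambda,\qquad \omega=4\gamma L=\frac{B^2\mu}{4k^3\lambda}.$$

Since $\lambda\ge\mu/8$, $B^2\le\kappa$ and $k\ge54B$, the parameters satisfy

$$Q=1+\gamma\ell\le2,\qquad Q^H\ge e^{H\gamma\ell/2}\ge4k+1,\qquad\omega\le\frac\theta{12},\qquad\gamma\le\frac1{2L}.\tag{9}$$

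Let $\phi_m=\psi_m+\frac\lambda2\|\cdot-c\|^2$. By the definition of $p$, the vectors $\nabla\phi_m(p)$ have mean zero. Define

$$h^2=\frac1M\sum_m\|\nabla\phi_m(p)\|^2,$$

$$U(\mathbf y)=\frac1M\sum_m\big(\phi_m(y^m)-\phi_m(p)\big)+\frac\Lambda2V(\mathbf y)+\frac{h^2}{2\Lambda}.$$

The function $U$ is $\lambda$-strongly convex in $\|\cdot\|_M$, and $U(p)=h^2/(2\Lambda)$.

**Lemma 3.** For every $\mathbf y$,

$$U(\mathbf y)\ge\frac1M\sum_mD_{f_m}(y^m,p)+\frac\lambda2\|\mathbf y-p\|_M^2.$$

*Proof.* Expand each $\phi_m$ at $p$, and use that the gradients there have mean zero. The left side minus the right side equals

$$\frac1M\sum_m\langle\nabla\phi_m(p),y^m-\bar y\rangle+\frac\Lambda2V(\mathbf y)+\frac{h^2}{2\Lambda}.$$

The first term is at least $-h\sqrt{V(\mathbf y)}$, so the sum is nonnegative. ∎

Now fix a round and condition on its start. Let $F_m=\phi_m+\frac\Lambda2\|\cdot-v\|^2$. Let $n_t^m$ be the difference between the bracket in the local update and its conditional mean $\nabla\psi_m(y_t^m)$.

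**Lemma 4.** For every $u$ determined at the start of the round,

$$\mathbb E\Big[\sum_{t=1}^H\pi_tF_m(y_t^m)+\frac\ell2\|y_H^m-u\|^2\Big]\le F_m(u)+\frac{\theta\ell}{8}\|y_0^m-u\|^2+\gamma\sum_{t=1}^H\pi_t\mathbb E\|n^m_{t-1}\|^2.\tag{10}$$

*Proof.* Drop the superscript $m$. The quadratic $R=F_m-\psi_m$ is $\ell$-strongly convex. The point $y_{t+1}$ minimizes

$$\langle\nabla\psi_m(y_t)+n_t,y\rangle+R(y)+\frac1{2\gamma}\|y-y_t\|^2,$$

which is $(Q/\gamma)$-strongly convex. With $d=y_{t+1}-y_t$, it follows that

$$\langle\nabla\psi_m(y_t)+n_t,y_{t+1}-u\rangle+R(y_{t+1})-R(u)\le\frac{\|y_t-u\|^2-Q\|y_{t+1}-u\|^2-\|d\|^2}{2\gamma}.$$

Smoothness and convexity give

$$\psi_m(y_{t+1})-\psi_m(u)\le\langle\nabla\psi_m(y_t),y_{t+1}-u\rangle+\frac L2\|d\|^2.$$

Add these two inequalities. Then use $L\le1/(2\gamma)$, the bound $-\langle n_t,d\rangle\le\gamma\|n_t\|^2+\|d\|^2/(4\gamma)$, and $\mathbb E\langle n_t,y_t-u\rangle=0$. We obtain

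$$\mathbb EF_m(y_{t+1})-F_m(u)\le\frac{\mathbb E\|y_t-u\|^2-Q\,\mathbb E\|y_{t+1}-u\|^2}{2\gamma}+\gamma\mathbb E\|n_t\|^2.$$

Multiply by $\pi_{t+1}$ and sum over $t=0,\dots,H-1$. The weights sum to one, and the distance terms telescope to

$$\frac\ell2\cdot\frac{\|y_0-u\|^2-Q^H\mathbb E\|y_H-u\|^2}{Q^H-1}.$$

Since $Q^H-1\ge4k$, this proves (10). ∎

**Lemma 5.** Let $\mathcal E=U(\mathbf y)+\frac\lambda2\|x-p\|^2$ at the start of a round, and let $\mathcal E^+$ be its value at the end. Then

$$\mathbb E\mathcal E^+\le\Big(1-\frac\theta2\Big)\mathcal E+\frac{\theta h^2}{\Lambda}+2\omega D_f(w,p).$$

*Proof.* Apply Lemma 4 on node $m$ with $u^m=(1-\theta)y^m+\theta p$, and average over $m$. For every tuple $\mathbf a$,

$$\frac1M\sum_mF_m(a^m)=U(\mathbf a)+\frac\Lambda2\|\bar a-v\|^2+\text{const}.$$

The server update gives $\bar y_H-\bar u=\theta(x^+-p)$. Also $\mathbf y-\mathbf u=\theta(\mathbf y-p)$ and $\ell\theta^2=\lambda$. Writing $\bar U=\sum_{t=1}^H\pi_tU(\mathbf y_t)$ and dropping nonnegative terms on the left, we get

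$$\mathbb E\Big[\bar U+\frac\lambda2\|x^+-p\|^2\Big]\le U(\mathbf u)+\frac\Lambda2\|\bar u-v\|^2+\frac{\theta\lambda}8\|\mathbf y-p\|_M^2+\mathcal N,\tag{11}$$

where $\mathcal N$ is the average of the noise terms in (10).

*The first two terms.* Strong convexity gives

$$U(\mathbf u)\le(1-\theta)U(\mathbf y)+\frac{\theta h^2}{2\Lambda}-\frac\lambda2\theta(1-\theta)\|\bar y-p\|^2.$$

The definition of $v$ gives $\bar u-v=\theta\big(p-\frac{x+\theta\bar y}{1+\theta}\big)$. Since $\Lambda\theta^2=\lambda(1-\theta^2)$, convexity of the squared norm yields

$$\frac\Lambda2\|\bar u-v\|^2\le\frac\lambda2(1-\theta)\big(\|x-p\|^2+\theta\|\bar y-p\|^2\big).$$

The first two terms on the right of (11) therefore sum to at most $(1-\theta)\mathcal E+\theta h^2/(2\Lambda)$.

*The third term.* By Lemma 3, it is at most $\theta\mathcal E/4$.

*The noise.* A variance is at most a second moment. Insert $\nabla f_m(p,z)$ and apply (5) to each sample to get

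$$\mathbb E\|n_t^m\|^2\le\mathbb E\|\nabla f_m(y_t^m,z)-\nabla f_m(w,z)\|^2\le4L\big(\mathbb ED_{f_m}(y_t^m,p)+D_{f_m}(w,p)\big).$$

Lemma 3, together with $\pi_1\le1$ and $\pi_{t+1}=Q\pi_t\le2\pi_t$, now gives

$$\mathcal N\le\omega\big(U(\mathbf y)+2\,\mathbb E\bar U+D_f(w,p)\big).$$

Jensen's inequality gives $\bar U\ge U(\mathbf y^+)$. Substituting all these bounds in (11), we find

$$(1-2\omega)\,\mathbb E\mathcal E^+\le\Big(1-\frac{3\theta}4+\omega\Big)\mathcal E+\frac{\theta h^2}{2\Lambda}+\omega D_f(w,p).$$

Because $\omega\le\theta/12$, we have $1-\frac{3\theta}4+\omega\le(1-2\omega)(1-\frac\theta2)$ and $1-2\omega\ge\frac12$. Dividing by $1-2\omega$ finishes the proof. ∎

### 7.2 Proof of Lemma 1

Let $a=\|\nabla\psi(p)\|=\lambda\|c-p\|$ and $A=a+2\Gamma$.

The vectors $\nabla\phi_m(p)$ are the vectors $\nabla f_m(p)-\nabla f_m(w)$ minus their mean. Using (3) and $\|\nabla f(p)\|\le a+\|\xi\|$, we obtain

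$$h\le\Delta(p)+\Delta(w)\le B\big(\|\nabla f(p)\|+\|\nabla f(w)\|+2\tau\big)\le BA.$$

Since $\|\nabla\psi(w)\|=\|\hat g\|\le\Gamma$, inequality (6) gives $D_f(w,p)\le A^2/(2\mu)$.

At the start of the stage all points equal $c$. Smoothness and $\lambda\ge\mu/8$ imply

$$\mathcal E_0\le\Big(\frac L2+\lambda\Big)\|c-p\|^2+\frac{h^2}{2\Lambda}\le\frac{5\kappa a^2}{\lambda}+\frac{h^2}{2\Lambda}.$$

Iterate Lemma 5 and use $(1-\theta/2)^N\le1/(5\kappa k^2)$:

$$\mathbb E\mathcal E_N\le\frac{a^2}{\lambda k^2}+\frac{5h^2}{2\Lambda}+4k\omega D_f(w,p).$$

Since $U\ge0$ and $5/(k^2-1)\le6/k^2$, we conclude that

$$\lambda^2\mathbb E\|x-p\|^2\le2\lambda\,\mathbb E\mathcal E_N\le\frac{2A^2}{k^2}+\frac{6B^2A^2}{k^2}+\frac{B^2A^2}{k^2}\le\frac{9B^2A^2}{k^2}.\qquad∎$$

### 7.3 Proof of Lemma 2

Index the quantities of stage $j$ by $j$, and let $x_j$ be its final point. Set

$$a_j=\|\nabla\psi(p_j)\|,\qquad e_j=\lambda_j\|x_j-p_j\|.$$

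The optimality conditions of two consecutive stages are

$$\nabla\psi(p_j)=\lambda_j(c_j-p_j),\qquad\nabla\psi(p_{j+1})=\lambda_j(c_j+x_j-2p_{j+1}).$$

Subtracting them gives

$$\nabla\psi(p_{j+1})-\nabla\psi(p_j)+2\lambda_j(p_{j+1}-p_j)=\lambda_j(x_j-p_j).$$

By (7), this implies

$$a_{j+1}\le a_j+e_j.\tag{12}$$

In the first stage $c_1=w$, and the stage objective has gradient $\hat g$ at $w$. Hence (6) gives $a_1=\frac\mu8\|w-p_1\|\le\|\hat g\|/8\le\Gamma/8$.

Let $|\cdot|_2$ denote the $L^2$ norm conditional on $w$ and $\hat g$. Lemma 1 and $k=54BJ$ give

$$|e_j|_2\le\frac{|a_j|_2+2\Gamma}{18J}.$$

If $|a_j|_2\le\Gamma/4$, this is at most $\Gamma/(8J)$. Induction using (12) therefore shows, for all $j\le J$, that

$$|a_j|_2\le\frac\Gamma8+\frac{(j-1)\Gamma}{8J},\qquad|e_j|_2\le\frac\Gamma{8J}.$$

Finally, $\lambda_J\ge L$, so $\|\nabla\psi(w^+)\|\le a_J+L\|x_J-p_J\|\le a_J+e_J$. The right side has $L^2$ norm at most $\Gamma/4$. ∎

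### 7.4 Proof of Theorem 1

By (5) and (6),

$$\frac1M\sum_m\mathbb E_z\|\nabla f_m(w,z)-\nabla f_m(x_*,z)\|^2\le2LD_f(w,x_*)\le\kappa\|\nabla f(w)\|^2.$$

Independence of the anchor samples and the triangle inequality in $L^2$ give

$$\big(\mathbb E[\|\xi\|^2\mid w]\big)^{1/2}\le\frac{\sigma_*+\sqrt\kappa\,\|\nabla f(w)\|}{\sqrt{Mb}}.$$

Let $g_s=(\mathbb E\|\nabla f(w_s)\|^2)^{1/2}$. Since $\nabla f=\nabla\psi-\xi$, Lemma 2 and the choice of $b_s$ imply

$$g_s\le\frac{g_{s-1}+\tau}{4}+\frac54\cdot\frac{\sigma_*+\sqrt\kappa\,g_{s-1}}{\sqrt{Mb_s}}\le\frac{g_{s-1}}2+\frac\tau4+\frac{5\tau}{4\sqrt{300}}\,2^{(S-s)/2}.$$

Unrolling the recursion gives

$$g_S\le2^{-S}G+\frac\tau2+\frac{5\tau}{4\sqrt{300}\,(1-2^{-1/2})}\le\frac\tau4+\frac\tau2+\frac\tau4=\tau.$$

Since $B\le\sqrt\kappa$, we have $\log k=O(J)$. Thus $N=O(BJ^2)$ and $H=O(\kappa J^2/B)$, and there are $S(1+JN)=O(BSJ^3)$ rounds. Local steps use $2SJNH=O(\kappa SJ^5)$ gradients per node. The anchors use at most $S(1+25\kappa/M)+600\sigma_*^2/(M\tau^2)$ more. ∎

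### 7.5 Proof of Corollary 1

Set $\nu=\varepsilon/D^2$, $\tau=\varepsilon/D$ and $B'=B_\varepsilon^{\rm cvx}$. Use tildes for the regularized problem, and let $\tilde x$ be its minimizer.

We have $\nabla f(\tilde x)+\nu(\tilde x-x_*)=\nu(x_0-x_*)$. By (7), both $\|\nabla f(\tilde x)\|$ and $\nu\|\tilde x-x_*\|$ are at most $\tau$.

For any $x$, put $g=\|\nabla\tilde f(x)\|$. Again by (7), both $\|\nabla f(x)-\nabla f(\tilde x)\|$ and $\nu\|x-\tilde x\|$ are at most $g$. Consequently,

$$\tilde\Delta(x)\le\Delta(x)+\Delta(\tilde x)+\nu\|x-\tilde x\|\le B'(2g+3\tau)+3B'\tau+g\le6B'(g+\tau).$$

Thus Theorem 1 applies with $\tilde\kappa=1+LD^2/\varepsilon$, $G=LD$ and $B=\min\{6B',\sqrt{\tilde\kappa}\}$.

Moreover, $f(\tilde x)-f(x_*)\le\nu D^2/2=\varepsilon/2$. Hence (5) gives $\tilde\sigma_*\le\sigma_*+\sqrt{L\varepsilon}$, and the stated counts follow. Finally,

$$\mathbb Ef(w_S)-f(x_*)\le\mathbb E\tilde f(w_S)-\tilde f(\tilde x)+\frac{\nu D^2}2\le\frac{\tau^2}{2\nu}+\frac\varepsilon2=\varepsilon.\qquad∎$$

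## 8 Proofs for Exact Gradients

### 8.1 Proof of Theorem 2

Use $\hat g=\nabla f(w)$, so that $\xi=0$. Replace the local steps by the accelerated composite method of Nesterov (2013, Section 4).

We use the following guarantee for that method. Let $F$ be the sum of a convex $L$-smooth function and a known $\ell$-strongly convex quadratic. After $H$ iterations from $y_0$, its estimate sequence gives points $y^+$ and $y'$ such that, for all $u$,

$$A_H\big(F(y^+)-F(u)\big)+\frac{1+\ell A_H}2\|y'-u\|^2\le\frac12\|y_0-u\|^2.$$

Here $A_H\ge c_0L^{-1}(1+c_0\sqrt{\ell/L})^{H-1}$ for a numerical constant $c_0>0$.

Since $\ell\ge k^2\mu/8$, some $H=O((1+\sqrt\kappa/k)J)$ ensures $\ell A_H\ge4k$. Use $y^+$ as the new local model, and use $y'$ in place of $y_H^m$. Then (10) holds without its noise term, with $F_m(y^+)$ in place of the weighted sum. The proofs of Lemmas 5, 1 and 2 therefore apply.

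An epoch costs $O(BJ^3)$ rounds and $O(\sqrt\kappa J^4)$ gradients per node. Whenever $B\ge B_\tau$, it guarantees

$$\|\nabla f(w^+)\|\le\frac{\|\nabla f(w)\|+\tau}4.\tag{13}$$

Start with $B=1$. After each epoch, spend one round computing $\nabla f(w^+)$. Accept $w^+$ if the gradient norm has at least halved. Otherwise keep $w$ and replace $B$ by $\min\{2B,\sqrt\kappa\}$. This procedure does not depend on $\tau$.

While $\|\nabla f(w)\|>\tau$, inequality (13) shows that every epoch with $B\ge B_\tau$ is accepted. Hence $B\le2B_\tau$ until the target is reached. At most $\lceil\log_2(\|\nabla f(x_0)\|/\tau)\rceil$ epochs are accepted. There are $O(J)$ rejected epochs, and their round counts form a geometric sum of size $O(B_\tau J^3)$. ∎

### 8.2 Proof of Corollary 2

We use the accelerated approximate proximal point theorem of Frostig et al. (2015b). For $\lambda\ge2\mu$, it reduces the suboptimality of $f$ by a factor $\epsilon$ using $O(\sqrt{\lambda/\mu}\log(1/\epsilon))$ calls to an oracle. Given $v$, the oracle must reduce the suboptimality of $f+\frac\lambda2\|\cdot-v\|^2$ at $v$ by a factor polynomial in $\lambda/\mu$.

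Take $\lambda=\max\{2\mu,\delta/\beta\}$. By (4), (7) and the triangle inequality, every such subproblem has

$$B_0\le\beta+\frac{\delta+\lambda}{\lambda}\le3\beta.$$

By (5) and (6), it suffices to reduce its gradient norm by a factor polynomial in $(L+\lambda)/\mu$. Theorem 2 does this in $\tilde O(\beta)$ rounds. The total is $\tilde O(\beta\sqrt{\lambda/\mu})=\tilde O(\beta+\sqrt{\beta\delta/\mu})$. ∎

## 9 Proof of Theorem 3

Work in $\ell_2$, with coordinates $x^{(1)},x^{(2)},\dots$ and the convention $x^{(0)}=1$. Put $\nu=(B^2-1)\mu$ and

$$f_m(x)=\frac\mu2\|x\|^2+\frac\nu4\sum_{\substack{i\ge0\\ i\equiv m\ (\mathrm{mod}\ 2)}}\big(x^{(i)}-x^{(i+1)}\big)^2.$$

The pairs appearing in each $f_m$ are disjoint. Hence $f_m$ is $\mu$-strongly convex and $B^2\mu$-smooth, with $B^2\mu\le L$. Proposition 1 gives $B_0\le B$.

Now apply (8) with smoothness constant $B^2\mu$. If $B\le\beta$, then (4) follows from (6). If $B^2\mu\le4\beta\delta$, then (4) follows from the arithmetic–geometric mean inequality.

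The optimality equations are

$$\mu x^{(i)}+\frac\nu4\big(2x^{(i)}-x^{(i-1)}-x^{(i+1)}\big)=0,\qquad i\ge1.$$

Their solution in $\ell_2$ is $x_*^{(i)}=q^i$, where $q=(B-1)/(B+1)$.

Let $E_r$ be the span of the first $r$ coordinates. Each $\nabla f_m$ maps $E_r$ into itself whenever $r\not\equiv m\pmod 2$. A node whose vectors lie in $E_r$ therefore stays within $E_{r+1}$ until the next round. By induction, every vector available after $C$ rounds lies in $E_{C+1}$. Thus

$$\|x-x_*\|^2\ge\sum_{i>C+1}q^{2i}=q^{2(C+1)}\|x_*\|^2.\qquad∎$$

## 10 Proof of Proposition 2

Fix $x$ and $y$. Put $d_m=\nabla f_m(x)-\nabla f_m(y)$ and $d=\frac1M\sum_md_m$.

*Case 1.* In each coordinate, every $d_m$ is zero or has the sign of $x-y$. Hence $\langle d_m,d_n\rangle\ge0$ for all $m,n$, and $\sum_m\|d_m\|^2\le M^2\|d\|^2$.

*Case 2.* We have $d_m\in U_m$, so $\alpha\sum_m\|d_m\|^2\le M^2\|d\|^2$.

*Case 3.* Let $r(X)=\varphi'(x(X))-\varphi'(y(X))$. The labels cancel in $d_m$, so for every function $u$ in the space,

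$$\langle d_m,u\rangle=\int r\,u\,dP_m=\int r\,\rho_mu\,dP=\langle d,\rho_mu\rangle\le W_m\|d\|\,\|u\|.$$

Therefore $\|d_m\|\le W_m\|d\|$.

Linear terms do not change $d_m$. For a common ridge term, $\beta\ge1$ and $\langle d,x-y\rangle\ge0$ give

$$\frac1M\sum_m\|d_m+\mu(x-y)\|^2\le\beta^2\|d\|^2+2\mu\langle d,x-y\rangle+\mu^2\|x-y\|^2\le\beta^2\|d+\mu(x-y)\|^2.\qquad∎$$
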